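# Mixture Proportion Estimation by Negative Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture proportion estimation (MPE), a mixture and one of its components are sampled, while the other component is never seen. When irreducibility fails, existing remedies pair one identifying assumption with one specially built estimator. We show that this failure brings a benefit that lets all assumptions be treated at once. If the posterior of the observed component is at most $s<1$ and the proportion is known, then $\lceil 2/(1-s)\rceil$ points from each sample can replace one labeled example in *any* algorithm, with no increase in mean squared error. This exchange rate is optimal up to a constant, and no finite rate exists under irreducibility. The tool is subsampling with negative probabilities. We deduce that MPE under any assumption that bounds $s$ away from one has the sample complexity of a supervised testing problem, up to a necessary logarithmic factor. For assumptions on the components, estimating the proportion is therefore essentially no harder than detecting that it is nonzero. Nearly optimal sample sizes follow for smooth, shape-constrained and product backgrounds.

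## 1. Introduction

Let $F=(1-\kappa^*)G+\kappa^*H$ be a mixture of two probability distributions. Given independent samples
$$X_F\overset{iid}{\sim}F,\qquad X_H\overset{iid}{\sim}H,$$
mixture proportion estimation asks for $\kappa^*$. The answer is usually a step toward something else. In positive and unlabeled (PU) learning it is used to train a classifier (du Plessis et al., 2014), and in spectrum unfolding it is used to recover the background $G$.

Some assumption is needed to identify $\kappa^*$, and the standard one is irreducibility (Blanchard et al., 2010). Zhu et al. (2023) showed that it fails in spectroscopy, marketing and public health, where no feature vector makes the positive label certain. Their meta-algorithm SuMPE recovers $\kappa^*$ from a tight upper bound on the posterior, which typically has to be devised for each application. Hirose et al. (2026) and Kanamori et al. (2026) instead use independence between features. Two general questions remain. Which assumptions make MPE solvable, and at what sample size? And once $\kappa^*$ is known, how much is lost by never observing a labeled negative?

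This paper answers both, starting with the second. When irreducibility fails, every supervised algorithm has a PU counterpart that uses a constant factor more data and has the same mean and no larger variance (Theorem 3.1). The factor depends only on the supremal posterior. It does not depend on the algorithm, the dimension or the complexity of $H$. Applying this to tests gives a meta-algorithm that is nearly optimal under any identifying assumption that keeps the posterior away from one (Theorem 4.2 and Corollary 4.3). We then work out applications that need no tight bound on the posterior. The results concern sample size: the general construction takes exponential time, which we show is unavoidable for a black-box method. All proofs are in the appendix.

## 2. Problem Setup and Background

Distributions are defined on a standard Borel space $\mathcal X$. We write $Qu=\int u\,dQ$, and TV denotes total variation distance.

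### 2.1. Maximal Proportion and Supremal Posterior

The maximal proportion of $H$ in $F$ is $\kappa(F|H)=\max\{\kappa:F\ge\kappa H\}$. It satisfies
$$\kappa(F|H)=\kappa^*+(1-\kappa^*)\kappa(G|H),\tag{1}$$
and $G$ is *irreducible* with respect to $H$ if $\kappa(G|H)=0$ (Blanchard et al., 2010).

A *labeled example* is a pair $(X,Y)$ in which $X\sim F$ and $Y\in\{0,1\}$ indicates whether $X$ came from $H$. Call its law $P$, and let $\eta(x)=P(Y=1\mid X=x)$. Zhu et al. (2023) observed that
$$s:=\operatorname{ess\,sup}\eta=\kappa^*/\kappa(F|H),$$
with $0/0=0$. For $0<\kappa^*<1$, irreducibility therefore fails exactly when $s<1$.

### 2.2. Trial Proportions

Every $\tau\in[0,\kappa(F|H)]$ is compatible with $F$ and $H$. It corresponds to the joint law
$$P_\tau=\tau H\otimes\delta_1+(F-\tau H)\otimes\delta_0.\tag{2}$$
Its posterior is $\eta_\tau=d(\tau H)/dF$, with essential supremum $s_\tau=\tau/\kappa(F|H)$, and $P_{\kappa^*}=P$. For $\tau<\kappa^*$, the law $P_\tau$ describes *underreporting*: each positive label of $P$ is changed to zero with probability $1-\tau/\kappa^*$.

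## 3. A General Replacement for Labeled Data

An *algorithm* is a measurable map $\varphi$ from $n$ labeled examples to a separable Hilbert space. Its output may be a number, a vector or a function. We write $\operatorname{Var}\varphi=\mathbb E\|\varphi-\mathbb E\varphi\|^2$.

Read as a recipe for sampling, Eqn. (2) selects points from $H$ with a negative probability. Algorithm 1 follows the recipe formally and averages over all outcomes.

> **Algorithm 1: Negative Subsampling**
>
> **Input:** an algorithm $\varphi$, a proportion $\tau$, a block size $r$, and $rn$ points from each of $F$ and $H$.
>
> 1. Split each sample into $n$ blocks of size $r$, with empirical distributions $\widehat F_i$ and $\widehat H_i$.
> 2. Form the signed measures $\widehat P_{\tau,i}=\tau\widehat H_i\otimes\delta_1+(\widehat F_i-\tau\widehat H_i)\otimes\delta_0$.
> 3. **Return** $\widehat\varphi=\int\varphi\;d\widehat P_{\tau,1}\cdots d\widehat P_{\tau,n}$.

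The output combines $(3r)^n$ runs of $\varphi$, with weights whose absolute values sum to $(1+2\tau)^n$. One might expect an exponentially large variance. Once $r$ passes a constant threshold, the variance does not increase at all.

**Theorem 3.1 (Replacement of Labeled Data).** *Suppose $s_\tau<1$ and $\rho:=2/(r(1-s_\tau))\le1$. Let $\varphi$ be any square-integrable algorithm run on $n$ independent examples from $P_\tau$. Then*
$$\mathbb E\widehat\varphi=\mathbb E\varphi,\qquad \operatorname{Var}\widehat\varphi\le\rho\operatorname{Var}\varphi .$$
*In particular, $\mathbb E\|\widehat\varphi-\theta\|^2\le\mathbb E\|\varphi-\theta\|^2$ for every target $\theta$.*

The comparison holds at each distribution separately, so adaptivity and fast rates carry over. Algorithm 1 never uses the norm, which may therefore depend on the unknown distribution. The last inequality extends to randomized algorithms by conditioning on the seed.

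**Corollary 3.2.** *Suppose $\kappa^*$ is known, $s<1$ and $r\ge2/(1-s)$. Every procedure that uses $n$ labeled examples has a counterpart, using $rn$ points from each of $F$ and $H$, with the following guarantees.*

- *(a) For posterior estimation, the expected squared $L^2(F)$ error is no larger.*
- *(b) For classification, the expected excess over the Bayes risk is at most four times as large.*
- *(c) For hypothesis testing, the error probability is at most four times as large.*
- *(d) For estimating the density of $G$, the expected squared Hellinger error is at most four times as large.*

The supremal posterior is the right measure of the cost, even when $H$ is known exactly.

**Theorem 3.3 (Optimality of the Exchange Rate).** *Let $0<\kappa^*<1$, let $G$ be atomless, and let $0<R<1/(1-s)$. For every large $n$, there are a distribution $G'$ and an algorithm $\varphi$ on $n$ labeled examples with the following property. Set $\theta=0$ for $(\kappa^*,G,H)$ and $\theta=1$ for $(\kappa^*,G',H)$. Every estimator of $\theta$ that knows $\kappa^*$ and $H$ and sees $\lfloor Rn\rfloor$ draws from the mixture has larger mean squared error than $\varphi$ for at least one of the two triples.*

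One labeled example is thus worth between $1/(1-s)$ and $\lceil2/(1-s)\rceil$ unlabeled ones. A finite exchange rate exists exactly when irreducibility fails.

## 4. Negative Subsampling MPE (NeMPE)

When $\kappa^*$ is unknown, Theorem 3.1 still lets us evaluate a supervised test at the trial laws $P_\tau$. We increase $\tau$ until the labels stop looking underreported.

### 4.1. Method

A *model* $\mathcal P$ is any set of triples $(\kappa^*,G,H)$. Irreducibility, the local supremal posterior condition of Zhu et al. (2023), logistic posteriors and independence assumptions all define models. No convexity or complexity condition is imposed. Put $\bar s=\sup_{\mathcal P}s$.

**Definition 4.1.** Let $N_{\rm est}(\epsilon)$ be the least $n\ge1$ for which some estimator, given $n$ draws from each of $F$ and $H$, satisfies $\Pr(|\widehat\kappa-\kappa^*|<\epsilon)\ge2/3$ throughout $\mathcal P$.

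An *$\epsilon$-audit of size $n$* is a $[0,1]$-valued function $\varphi$ of $n$ labeled examples and $n$ independent draws from $H$ such that, throughout $\mathcal P$:

- (i) $\mathbb E\varphi\le1/3$ if the examples follow $P$;
- (ii) $\mathbb E\varphi\ge2/3$ if they follow $P_\tau$ with $0\le\tau\le\kappa^*-\epsilon$.

Let $N_{\rm aud}(\epsilon)\ge1$ be the least size of an $\epsilon$-audit.

An audit is an ordinary test for underreporting, and $\varphi$ is its probability of raising an alarm.

> **Algorithm 2: NeMPE**
>
> **Input:** $X_F$, $X_H$, an audit $\varphi$ of size $n$, the bound $\bar s$, and a failure probability $\alpha$.
>
> 1. Set $\Delta=1/(40n)$ and $r=\lceil400/\max\{1-\bar s,\Delta\}\rceil$. Let $L$ be the least odd integer that is at least $4\log(40n/\alpha)$.
> 2. Form $L$ disjoint batches. Each has $n$ blocks $\widehat F_i$ and $2n$ blocks $\widehat H_i,\widehat H_i'$, all of size $r$.
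> 3. For $\tau\in\{0,\Delta,\dots,1-\Delta\}$, let $\widehat\psi(\tau)$ be the median over batches of
> $$\int\varphi\;d\widehat P_{\tau,1}\cdots d\widehat P_{\tau,n}\,d\widehat H'_1\cdots d\widehat H'_n .$$
> 4. **Return** the least $\tau$ with $\widehat\psi(\tau)\le1/2$, or $1$ if there is none.

**Theorem 4.2 (MPE Under an Arbitrary Assumption).** *Throughout any model, NeMPE with an $\epsilon$-audit satisfies*
$$\Pr(\kappa^*-\epsilon<\widehat\kappa\le\kappa^*)\ge1-\alpha .$$
*Moreover, there is an absolute constant $C$ such that, with $n=N_{\rm aud}(\epsilon)$,*
$$N_{\rm est}(\epsilon)\le C\min\Big\{\frac1{1-\bar s},\,n\Big\}\,n\log(2n),
\qquad
N_{\rm aud}(4\epsilon)\le C\big(N_{\rm est}(\epsilon)+\epsilon^{-2}\big).$$

An assumption thus permits uniformly consistent MPE if and only if it admits an $\epsilon$-audit for every $\epsilon>0$. The guarantee $\widehat\kappa\le\kappa^*$ uses only condition (i). Any test with that false alarm rate therefore yields a finite-sample lower confidence bound, complementing the upper bound of Blanchard et al. (2010).

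Many assumptions concern the components alone. A *component model* has the form $[0,\bar\kappa]\times\mathcal M$, where $0<\bar\kappa<1$ and $\mathcal M$ is any set of pairs $(G,H)$. Let $\gamma=\inf_{\mathcal M}\kappa(G|H)$. Let $N_{\rm det}(\epsilon)\ge1$ be the least number of draws from each of $F$ and $H$ needed to distinguish $\kappa^*=0$ from $\kappa^*\in[\epsilon,\bar\kappa]$, with error probability at most $1/3$ throughout $\mathcal M$.

**Corollary 4.3 (Estimation Reduces to Detection).** *For every component model, with $D=N_{\rm det}(\epsilon)$,*
$$N_{\rm det}(2\epsilon)\le N_{\rm est}(\epsilon)\le C_{\bar\kappa}\min\{1/\gamma,\,D\}\,D\log(2D).$$

For fixed $\gamma>0$, the overhead is logarithmic. Such a relation is unusual in large-alphabet problems. Testing uniformity on $k$ symbols takes order $\sqrt k$ observations (Paninski, 2008), whereas estimating the distance from uniformity takes order $k/\log k$ (Valiant and Valiant, 2011).

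Neither factor in the overhead can be removed.

**Proposition 4.4.** *Let $\bar\kappa=1/2$. There is an absolute constant $c>0$ for which the following hold.*

- *(a) For $\epsilon=1/20$, there are component models with $\gamma=1/2$, arbitrarily large finite $D$, and $N_{\rm est}(\epsilon)\ge cD\log D$.*
- *(b) For each $\gamma\in[0,1/2]$, there is a component model with this value of $\gamma$ such that, for all $\epsilon\le1/20$, $D$ is finite and $N_{\rm est}(\epsilon)\ge c\min\{1/\gamma,D\}D$.*

NeMPE can be followed by Algorithm 1 on fresh data. When $\widehat\kappa\le\kappa^*$, we have $s_{\widehat\kappa}\le s$, so Theorem 3.1 applies to $P_{\widehat\kappa}$ with the block size chosen for $P$. For $\kappa^*>0$, the two posteriors satisfy $\|\eta_{\widehat\kappa}-\eta\|_{L^2(F)}^2\le(\widehat\kappa-\kappa^*)^2/\kappa^*$, because $F\eta^2\le\kappa^*$.

### 4.2. Practical Scenarios

#### 4.2.1. Unfolding

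For gamma spectra, Zhu et al. (2023) bound the background by interpolating beneath the main peak. Their theory removes the bias when this bound is tight. We assume instead that the background is smoother than the source, whose shape is known only through $X_H$.

Work on the $d$-dimensional unit torus with a periodized Daubechies wavelet basis. Let $\Pi_j$ be the projection onto the wavelets of level $j\ge0$. For $0<b<a$, let $\mathcal M_{a,b}$ consist of the pairs whose densities satisfy
$$\tfrac12\le g\le2,\qquad h\le2,\qquad \|\Pi_jg\|_2\le2^{-ja},\qquad\|\Pi_jh\|_2\ge c_02^{-jb}\quad\text{for all }j .$$
Here $c_0>0$ is a sufficiently small constant depending on $b$, $d$ and the basis. Every pair has $\kappa(G|H)\ge1/4$, so irreducibility fails throughout.

**Theorem 4.5 (Unfolding a Smooth Background).** *Let $\lambda=\max\{2a,\ a+b+d/2\}/(a-b)$. For the model $[0,\bar\kappa]\times\mathcal M_{a,b}$, there are $c,C>0$ such that, for all small $\epsilon$,*
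$$c\,\epsilon^{-\lambda}\le N_{\rm est}(\epsilon)\le C\,\epsilon^{-\lambda}\log(1/\epsilon).$$

Any gap in smoothness gives a polynomial rate. The exponent is free of the dimension once the gap reaches $d/2$.

#### 4.2.2. Shape Constraints and Independence

Let $\mathcal X$ have $k$ points, where $k$ is the square of an even number. Let $\mathcal G$ be the class of monotone, unimodal or log-concave distributions on $\{1,\dots,k\}$, or of product distributions on a $\sqrt k\times\sqrt k$ grid. Fix $\gamma_0\in(0,1/2]$ and $\xi\in(0,1/8]$. Let $\mathcal M$ consist of the pairs with $G\in\mathcal G$, $\kappa(G|H)\ge\gamma_0$, and
$$\mathrm{TV}\big((1-t)G+tH,\ \mathcal G\big)\ge\xi t\qquad\text{for }0\le t\le\bar\kappa .$$
This is a quantitative form of identifiability. No shape is prescribed for $H$.

**Corollary 4.6.** *For each of the four classes and each fixed $\epsilon<\bar\kappa/2$, there are $c,C>0$ such that $c\sqrt k\le N_{\rm est}(\epsilon)\le C\sqrt k\log k$ for all large $k$.*

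The upper bound uses the tests of Acharya et al. (2015) without modification. It recovers $\kappa^*$ while almost every bin is still empty.

## 5. Limitation of Previous Work

**Resampling.** SuMPE (Zhu et al., 2023) and regrouping (Yao et al., 2022) each build a new data set and pass it to a base method. That design suits their purpose, but it cannot deliver Theorem 3.1, because even one draw from $G$ may be impossible to imitate.

Let $F$ be uniform on $k$ points, let $H$ be uniform on an unknown set $S$ containing half of them, and let $\kappa^*=1/4$. Then $s=1/2$ and $G(S^c)=2/3$.

**Proposition 5.1.** *Suppose a procedure receives at most $k/51$ draws from each of $F$ and $H$.*

- *(a) If it outputs a point, then for some $S$ the law of that point is at TV distance at least $0.15$ from $G$.*
- *(b) There are algorithms $\varphi_{S,\beta}$, indexed by $S$ and a bit $\beta$, that return $\beta$ with probability at least $1-n^2/k-e^{-n/113}$ on $n$ draws from $G$. If $S$ and $\beta$ are independent and uniform, a procedure allowed $q$ evaluations of $\varphi_{S,\beta}$ guesses $\beta$ with probability at most $1/2+qe^{-n/62}$.*

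Theorem 3.1 applies to this example with $r=4$, for every $k$. Part (b) shows that a black-box method with that guarantee needs exponentially many calls. Structured algorithms can be much cheaper. If $\varphi$ is a sum of terms that each involve a bounded number of examples, Algorithm 1 needs only polynomially many evaluations of those terms.

**Signed weights.** Negative weights are familiar from unbiased risk estimation (Natarajan et al., 2013; du Plessis et al., 2014) and background subtraction (Pivk and Le Diberder, 2005). There they correct an average over examples. Hirose et al. (2026) insert signed empirical measures into moment equations and kernel independence statistics, and derive their limit laws. Each of these analyses depends on the form of the statistic. Our variance bound is a signed version of Hoeffding's (1948) bound for U-statistics, and it tensorizes for the same reason as maximal correlation (Witsenhausen, 1975). The new observation is that the failure of irreducibility makes a block of constant size a contraction on all of $L^2(P)$.

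**Particular learning and testing problems.** Coudray et al. (2023) prove PU risk bounds for VC classes. Aliakbarpour et al. (2019) show that identity and closeness testing keep their sample complexity under contamination by a known or sampled distribution. Theirs is the closest precedent we know for Corollary 3.2(c). Banerjee and Algeri (2026) study detection under an unknown background with a fully specified signal. Identification through relative smoothness appears in spatial regression (Datta and Stein, 2025). The detection bounds behind Theorem 4.5 use methods from likelihood-free testing (Gerber and Polyanskiy, 2024).

## 6. Conclusion

The failure of irreducibility removes the usual way to identify the mixture proportion. It is also exactly the condition under which PU data can replace labeled data at constant cost for every algorithm with squared loss. Negative subsampling carries out this replacement and reduces MPE under any assumption to supervised testing. Finding wider classes of algorithms for which it can be computed efficiently remains open.

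## A. Proofs

### A.1. Proof of Theorem 3.1

Let $Q$ be a probability distribution. Consider a random signed measure $\widehat Q=\sum_{j=1}^Jw_j\delta_{Z_j}$ with fixed real weights summing to one. Assume the law of each $Z_j$ is bounded by a multiple of $Q$. Call $\widehat Q$ a *$\rho$-surrogate* for $Q$ if, for all $u\in L^2(Q)$,
$$\mathbb E\,\widehat Qu=Qu,\qquad\operatorname{Var}(\widehat Qu)\le\rho\operatorname{Var}_Qu .$$
For example, the empirical distribution of $r$ independent draws is a $1/r$-surrogate.

**Lemma A.1.** *If $s_\tau<1$, then $\widehat P_{\tau,i}$ is a $2/(r(1-s_\tau))$-surrogate for $P_\tau$.*

*Proof.* The weights sum to one. Each of $F\otimes\delta_0$, $\tau H\otimes\delta_0$ and $\tau H\otimes\delta_1$ is at most $P_\tau/(1-s_\tau)$. This gives the domination condition, after dropping atoms of weight zero when $\tau=0$.

Write $u_y=u(\cdot,y)$. Then
$$\widehat P_{\tau,i}u=\widehat F_iu_0+\tau\widehat H_i(u_1-u_0),$$
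which has mean $P_\tau u$. For the variance, we may assume $P_\tau u=0$. The two blocks are independent and $\tau^2H\le\eta_\tau F$, so
$$\operatorname{Var}(\widehat P_{\tau,i}u)\le\frac1r\int\big[u_0^2+\eta_\tau(u_1-u_0)^2\big]\,dF .$$
Let $v=\eta_\tau u_1^2+(1-\eta_\tau)u_0^2$ be the conditional second moment of $u$ given $x$. Clearly $(1-\eta_\tau)u_0^2\le v$. The conditional variance $\eta_\tau(1-\eta_\tau)(u_1-u_0)^2$ is also at most $v$. The integrand is therefore at most $2v/(1-s_\tau)$, and $Fv=P_\tau u^2$. ∎

**Lemma A.2.** *Let $\widehat Q_1,\dots,\widehat Q_n$ be independent $\rho$-surrogates for $Q_1,\dots,Q_n$, with $\rho\le1$. Let $\varphi$ take values in a separable Hilbert space and be square integrable under $Q_1\otimes\cdots\otimes Q_n$. Then $\widehat\varphi=\int\varphi\,d\widehat Q_1\cdots d\widehat Q_n$ satisfies $\mathbb E\widehat\varphi=\mathbb E\varphi$ and $\operatorname{Var}\widehat\varphi\le\rho\operatorname{Var}\varphi$.*

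*Proof.* By expanding in an orthonormal basis, it suffices to treat real $\varphi$. Domination and independence make every term of the finite sum $\widehat\varphi$ square integrable, which justifies Fubini's theorem below. The mean measure of $\widehat Q_i$ is $Q_i$, so independence gives $\mathbb E\widehat\varphi=\mathbb E\varphi$. The variance claim is then equivalent to
$$\mathbb E\widehat\varphi^2\le\rho\,\mathbb E\varphi^2+(1-\rho)(\mathbb E\varphi)^2.\tag{3}$$

We use induction on $n$. The case $n=1$ is the definition. Surrogates have total mass one, so in the inductive step we may subtract a constant and assume $\mathbb E\varphi=0$. Put $Q'=Q_1\otimes\cdots\otimes Q_{n-1}$ and define
$$u=\int\varphi\,dQ',\qquad v=\int\varphi\,dQ_n,\qquad\varphi'=\int\varphi\,d\widehat Q_n .$$
Condition on $\widehat Q_n$ and apply (3) to $\varphi'$, a function of $n-1$ variables. Since $Q'\varphi'=\widehat Q_nu$,
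$$\mathbb E\widehat\varphi^2\le\rho\,\mathbb E\,Q'(\varphi'^2)+(1-\rho)\,\mathbb E(\widehat Q_nu)^2 .$$
Apply the case $n=1$ to each term, holding the first $n-1$ variables fixed in the first term:
$$\mathbb E\,Q'(\varphi'^2)\le\rho\,\mathbb E\varphi^2+(1-\rho)\,\mathbb Ev^2,\qquad\mathbb E(\widehat Q_nu)^2\le\rho\,\mathbb Eu^2 .$$
The functions $u$ and $v$ are the projections of $\varphi$ onto the centered functions of the last variable and of the other variables, respectively. These subspaces are orthogonal, so $\mathbb Eu^2+\mathbb Ev^2\le\mathbb E\varphi^2$. Hence
$$\mathbb E\widehat\varphi^2\le\rho^2\,\mathbb E\varphi^2+\rho(1-\rho)(\mathbb Eu^2+\mathbb Ev^2)\le\rho\,\mathbb E\varphi^2 .\qquad∎$$

The two lemmas give the mean and variance statements of the theorem. The last statement follows from the bias–variance decomposition. ∎

### A.2. Proof of Corollary 3.2

Apply Theorem 3.1 with $\tau=\kappa^*$.

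(a) Use the space $L^2(F)$ and $\theta=\eta$. Clipping $\widehat\varphi$ to $[0,1]$ can only reduce the error.

(b) Use $L^2(|2\eta-1|\,dF)$ and $\theta=\mathbf 1\{\eta\ge1/2\}$. The excess risk of a binary classifier is its squared distance from $\theta$. Return $\mathbf 1\{\widehat\varphi\ge1/2\}$, whose pointwise distance from $\theta$ is at most $2|\widehat\varphi-\theta|$.

(c) Use $\mathbb R$, let $\theta\in\{0,1\}$ be the correct decision, and threshold as in (b).

(d) Let $\varphi$ and $\theta$ be the square roots of the estimated and true densities. Taking the positive part of $\widehat\varphi$ does not increase its distance from $\theta$. Normalizing the result to unit norm at most doubles that distance. If the positive part vanishes, its distance is $1$, and the square root of any density is within $\sqrt2$. ∎

### A.3. Proof of Theorem 3.3

Give the two triples equal prior weight. Let $\Lambda$ be the likelihood ratio of the second to the first in a given experiment. The Bayes risk for squared error is $\frac12\mathbb E[\Lambda/(1+\Lambda)]$, with the expectation under the first triple. Take $\varphi$ to be the Bayes estimator in the labeled experiment. It suffices to show that the unlabeled experiment has a strictly larger limiting Bayes risk.

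Choose $s'<s$ with $R(1-s')<1$, and let $A=\{\eta\ge s'\}$. Then $F(A)>0$.

*Case 1: $G(A)>0$.* Split $A$ into two sets of equal $G$-measure. Let $u$ be $+1$ on one, $-1$ on the other and $0$ elsewhere. Put $G'=(1+u/\sqrt n)G$.

The one-point likelihood ratios are $1+u(x)\mathbf 1\{y=0\}/\sqrt n$ with labels and $1+(1-\eta(x))u(x)/\sqrt n$ without. By a Taylor expansion and the central limit theorem, $\log\Lambda$ converges in law to $N(-I/2,I)$, where
$$I_{\rm lab}=\int_A(1-\eta)\,dF>0,\qquad I_{\rm unl}=R\int_A(1-\eta)^2\,dF\le R(1-s')I_{\rm lab}<I_{\rm lab}.$$
Increasing $I$ multiplies the limiting $\Lambda$ by an independent, nonconstant factor of mean one. The map $x\mapsto x/(1+x)$ is bounded and strictly concave. By Jensen's inequality, the limiting risk is strictly decreasing in $I$.

*Case 2: $G(A)=0$.* Then $H(A)>0$. Put $G'=(1-1/n)G+H(\cdot\mid A)/n$. With labels, $\Lambda\to e^{-(1-\kappa^*)}<1$ in probability, so the limiting risk is below $1/4$. Without labels, the one-point likelihood ratio is uniformly $1+O(1/n)$. The $\chi^2$ divergence of the whole sample is then $O(1/n)$, and the risk tends to $1/4$. ∎

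### A.4. Proof of Theorem 4.2

Fix a triple in the model. For $\tau\le\kappa^*$, let $\psi(\tau)$ be the mean of $\varphi$ under $P_\tau^{\otimes n}\otimes H^{\otimes n}$. Let $\tau^\circ$ be the largest grid point not exceeding $\kappa^*-\Delta$, or $0$ if there is none. Then $0\le\kappa^*-\tau^\circ\le2\Delta$.

For a grid point $0<\tau\le\tau^\circ$,
$$s_\tau=s\tau/\kappa^*\le\min\{\bar s,1-\Delta\},$$
and $s_0=0$. By Lemma A.1 and the choice of $r$, all measures used at grid points $\tau\le\tau^\circ$ are $1/200$-surrogates. Since $\operatorname{Var}\varphi\le1/4$, Lemma A.2 shows that each batch has mean $\psi(\tau)$ and variance at most $1/800$.

By Chebyshev's inequality, a batch errs by more than $0.1$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $e^{-2L(3/8)^2}\le e^{-L/4}$. There are $40n$ grid points. Thus, with probability at least $1-\alpha$,
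$$|\widehat\psi(\tau)-\psi(\tau)|\le0.1\qquad\text{for all grid points }\tau\le\tau^\circ.$$

Work on this event. Since $\mathrm{TV}(P_{\tau^\circ},P)=\kappa^*-\tau^\circ$, condition (i) gives $\psi(\tau^\circ)\le1/3+2n\Delta<0.4$. Hence $\widehat\kappa\le\tau^\circ\le\kappa^*$, and the values of $\widehat\psi$ beyond $\tau^\circ$ play no role. Also $\psi(\widehat\kappa)\le0.6<2/3$, so condition (ii) forces $\widehat\kappa>\kappa^*-\epsilon$. The algorithm uses at most $2Lrn$ points from each distribution. Taking $\alpha=1/3$ proves the bound on $N_{\rm est}$.

For the converse, note that the features of examples from $P_\tau$ are draws from $F$. The median of a fixed number of independent runs of an optimal estimator satisfies $|\widehat\kappa-\kappa^*|<\epsilon$ with probability at least $0.9$. The mean $\widehat\tau$ of $\lceil3/\epsilon^2\rceil$ labels satisfies $|\widehat\tau-\tau|<\epsilon$ with probability at least $0.9$. Raising an alarm when $\widehat\kappa-\widehat\tau\ge2\epsilon$ is then a $4\epsilon$-audit. ∎

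### A.5. Proof of Corollary 4.3

For the left inequality, raise an alarm when $\widehat\kappa\ge\epsilon$.

For the right inequality, use majority voting to obtain a detector of size $D'=O(D)$ with error at most $0.1$. For $\tau\le\kappa^*$, a sample of $\lceil100D'/(1-\bar\kappa)\rceil$ examples from $P_\tau$ contains $D'$ negatives with probability at least $0.9$. Given the labels, their features are independent draws from
$$\frac{F-\tau H}{1-\tau}=(1-t)G+tH,\qquad t=\frac{\kappa^*-\tau}{1-\tau}.$$
Here $t=0$ if $\tau=\kappa^*$, and $t\in[\epsilon,\bar\kappa]$ if $\tau\le\kappa^*-\epsilon$. Running the detector on these negatives is an $\epsilon$-audit, so $N_{\rm aud}(\epsilon)\le C_{\bar\kappa}D$. By (1), $1-\bar s\ge(1-\bar\kappa)\gamma$. Now apply Theorem 4.2. ∎

### A.6. Proof of Proposition 4.4

(a) Let $M$ be a large multiple of $3$. Take $\mathcal X=\{*\}\cup\{\pm1\}^M$ and $H=\delta_*$. Let $U$ be uniform on the cube, and let $U_j$ have density $1+z_j/M$ with respect to $U$. The model consists of the pairs $(G_j,H)$, $1\le j\le M$, with
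$$G_j=q_jU_j+(1-q_j)H,\qquad q_j=\tfrac14(1+j/M).$$
Thus $\gamma=1/2$.

*Detection.* Put $e=1/(8M)$. Use half of the sample to estimate the mass of the cube. Raise an alarm if no $q_i$ is at distance less than $e$ from the estimate. Otherwise $i$ is unique. Use the other half to estimate the mean of $z_i$, with $z_i(*)=0$, and raise an alarm if this estimate is below $e$.

With $O(M^2)$ points, both errors are below $e$ with probability at least $0.8$. On that event, if $\kappa^*=0$, then $i=j$ and the mean of $z_i$ is at least $2e$, so there is no alarm. If $\kappa^*\ge1/20$, the mass of the cube is at most $q_j-1/80$. For $M\ge20$, any selected $i$ then differs from $j$, so $z_i$ has mean zero and the alarm is raised. Hence $D\le CM^2$.

*Estimation.* Pair $G_j$ with $\kappa_j=j/(M+j)$, which gives the mixture $F_j=\frac14U_j+\frac34H$. We have $\kappa_j\le1/4$ for $j\le M/3$, and $\kappa_j>2/5$ for $j>2M/3$. An estimator with error below $1/20$ separates these two groups.

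Let $F_0=\frac14U+\frac34H$. The average of $F_j^{\otimes N}$ over either group has $\chi^2$ divergence from $F_0^{\otimes N}$ equal to
$$\frac3M\Big[\Big(1+\frac1{4M^2}\Big)^N-1\Big].$$
This is at most $3M^{-1/2}$ when $N\le2M^2\log M$. So $N_{\rm est}\ge2M^2\log M\ge cD\log D$ for large $M$. Corollary 4.3 shows that $D\to\infty$.

(b) Take the single pair $G=\mathrm{Bernoulli}(\gamma/2)$, $H=\mathrm{Bernoulli}(1/2)$. The mean of $F$ increases by at least $\epsilon/4$ as $\kappa^*$ moves from $0$ to $\epsilon$. Threshold the sample mean halfway. Chebyshev's inequality and monotonicity in $\kappa^*$ give $D\le C(\gamma+\epsilon)/\epsilon^2$. Treating $\gamma\ge\epsilon$ and $\gamma<\epsilon$ separately, we obtain $\min\{1/\gamma,D\}D\le C'\epsilon^{-2}$.

The proportions $1/2$ and $1/2-2\epsilon$ give Bernoulli means in $[1/5,3/8]$ that differ by at most $\epsilon$. Distinguishing them requires $c\epsilon^{-2}$ observations. ∎

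### A.7. Proof of Theorem 4.5

By Corollary 4.3, it suffices to prove $N_{\rm det}(\epsilon)\asymp\epsilon^{-\lambda}$. We use standard properties of the basis. Level $j$ has order $2^{jd}$ wavelets, located along a grid of mesh $2^{-j}$. They have mean zero, are bounded by $C2^{jd/2}$, and have supports of diameter at most $C2^{-j}$ with bounded overlap.

*Upper bound.* Let $j$ be the least level with $2^{-j(a-b)}\le c_0\epsilon/4$, and put $v=\|\Pi_jh\|_2$. Then $\|\Pi_jg\|_2\le\epsilon v/4$.

Let $\widehat f,\widehat h,\widehat h'$ be the empirical level-$j$ coefficient vectors of three independent samples of size $n$ from $F,H,H$. Since $f,h\le2$, their covariance matrices have operator norm at most $2/n$. Define $W=\langle\widehat f-\frac\epsilon2\widehat h,\ \widehat h'\rangle$. Then
$$\mathbb EW=(\kappa^*-\epsilon/2)v^2+(1-\kappa^*)\langle\Pi_jg,\Pi_jh\rangle .$$
This is at most $-\epsilon v^2/4$ if $\kappa^*=0$, and at least $\epsilon v^2/4$ if $\kappa^*\ge\epsilon$.

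For independent vectors with means $\mu_i$ and covariances $\Sigma_i$, the inner product has variance $\mu_1^\top\Sigma_2\mu_1+\mu_2^\top\Sigma_1\mu_2+\operatorname{tr}(\Sigma_1\Sigma_2)$. Hence $\operatorname{Var}W\le C(v^2/n+2^{jd}/n^2)$. The sign of $W$ is a detector once
$$n\ge C\big(\epsilon^{-2}+2^{jd/2}\epsilon^{-1}\big)v^{-2}.$$
The right side is at most $C(2^{2ja}+2^{j(a+b+d/2)})\le C\epsilon^{-\lambda}$.

*Lower bound.* Let $J$ be the largest level with $\epsilon2^{J(a-b)}\le1$. Let $e_j$ be the sum of all level-$j$ wavelets, normalized in $L^2$, so that $\|e_j\|_\infty\le C$.

Assign to the levels $j>J$ disjoint slabs of the torus, of widths $1/(2(j-J)^2)$. For small $\epsilon$, slab $j$ contains the disjoint supports of $K_j\asymp2^{jd}/(j-J)^2$ wavelets $\psi_{jk}$ of level $j$. For signs $\sigma_{jk}$, set
$$w=c_0\sum_{j\le J}2^{-jb}e_j,\qquad z_\sigma=c_0\sum_{j>J}2^{-jb}K_j^{-1/2}\sum_{k=1}^{K_j}\sigma_{jk}\psi_{jk},\qquad h=1+w+z_\sigma .$$
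For small $c_0$, both $w$ and $z_\sigma$ are bounded by $1/4$. Compare
$$\text{null: }\ \kappa^*=0,\ g=1+\epsilon w,\qquad\qquad\text{alternative: }\ \kappa^*=\epsilon,\ g=1 .$$
Both pairs lie in $\mathcal M_{a,b}$. The mixture densities are $1+\epsilon w$ and $1+\epsilon w+\epsilon z_\sigma$. For fixed signs, their $\chi^2$ divergence is at most $C\epsilon^22^{-2Jb}\le C2^{-2Ja}$. Therefore $N_{\rm det}(\epsilon)\ge c2^{2Ja}$.

Now draw the signs independently and uniformly, and let the two sample sizes be independent Poisson variables of mean $N$. Outside the chosen supports, the data have the same law under both hypotheses. The data on different supports are independent.

Consider one support, on which $z_\sigma=\pm u$. Put
$$x=N\|u\|_2^2,\qquad y=N\epsilon^2\int\frac{u^2}{1+\epsilon w}\le2\epsilon^2x .$$
Let $Q_\pm$ be the two laws of the $H$-process there, and let $\pi_\pm$ be the posterior probabilities of the sign given that process. Let $\Lambda_\pm$ be the likelihood ratios of the $F$-process against the null. The full likelihood ratio on this support is $\pi_+\Lambda_++\pi_-\Lambda_-$.

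Under the null, the two processes are independent and $\mathbb E\Lambda_\sigma\Lambda_{\sigma'}=e^{\sigma\sigma'y}$. Thus
$$1+\chi^2=\cosh y+\omega\sinh y\le e^{y^2/2+\omega y},\qquad\omega=\mathbb E(\pi_+-\pi_-)^2 .$$
Moreover,
$$\omega=\frac12\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2\le N\int\big(\sqrt{1+w+u}-\sqrt{1+w-u}\big)^2\le Cx .$$
The second inequality is the Hellinger bound for Poisson processes. Multiplying over supports gives
$$\log(1+\chi^2_{\rm total})\le C\epsilon^2N^2\sum_{j>J}\frac{2^{-4jb}}{K_j}\le CN^22^{-2J(a+b+d/2)} .$$
A detector of size $n$ can be run on these samples with $N=100n$, except with probability below $0.03$. Its existence bounds $\chi^2_{\rm total}$ away from zero. Hence $N_{\rm det}(\epsilon)\ge c2^{J(a+b+d/2)}$. Since $2^J\asymp\epsilon^{-1/(a-b)}$, the two lower bounds give $c\epsilon^{-\lambda}$. ∎

### A.8. Proof of Corollary 4.6

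Acharya et al. (2015) prove the following for each of the four classes and each fixed $\zeta>0$. There is a test that uses $O_\zeta(\sqrt k)$ draws from $Q$ and distinguishes $Q\in\mathcal G$ from $\mathrm{TV}(Q,\mathcal G)\ge\zeta$ with probability at least $2/3$. With $\zeta=\xi\epsilon$, this test is a detector. Corollary 4.3 gives the upper bound.

For the lower bound we use Paninski's (2008) construction, with $G$ uniform. For the shape classes, let $H$ be uniform on a set containing one random point from each consecutive pair. For the product class, use one random diagonal from each $2\times2$ block. Then $\kappa(G|H)=1/2$, and $Q_t=(1-t)G+tH$ has masses $(1\pm t)/k$.

In the first construction, split the domain into $k/4$ runs of two pairs. Each run contains both a rise and a fall of size $2t/k$. A unimodal distribution is monotone on all but at most one run. Its TV distance from $Q_t$ is therefore at least $(k/4-1)t/k\ge t/8$. Monotone and log-concave distributions are unimodal.

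In the second construction, $Q_t$ has uniform marginals. A product distribution within TV distance $e$ of $Q_t$ is thus within $2e$ of $G$. Since $\mathrm{TV}(Q_t,G)=t/2$, we get $e\ge t/6$. All the pairs therefore belong to $\mathcal M$.

The pair or block containing an observation is uniform for every $\kappa^*$. With at most $c\sqrt k$ observations in total, none is visited twice, with probability at least $0.9$. On that event, averaging over $H$ makes the positions within pairs or blocks independent and uniform. So the averaged laws of the data for $\kappa^*=0$ and $\kappa^*=\bar\kappa$ are within TV distance $0.1$. ∎

### A.9. Proof of Proposition 5.1

Choose $S$ uniformly. The sample from $F$ is independent of $S$. Given the data and the procedure's random seed, $S^c$ is a uniform subset of size $k/2$ of the points absent from $X_H$. Each point therefore lies in $S^c$ with conditional probability at most $(k/2)/(k-k/51)=0.51$.

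(a) For some $S$, the output lies in $S^c$ with probability at most $0.51$, whereas $G(S^c)=2/3$.

(b) Let $\varphi_{S,\beta}$ return $\beta$ if its $n$ inputs are distinct and at least $0.6n$ of them lie in $S^c$. Otherwise let it return $1/2$. Under $G$, a repeated input has probability at most $n^2/k$. By Hoeffding's inequality, too few inputs fall in $S^c$ with probability at most $e^{-2n/225}\le e^{-n/113}$.

Fix the data and the seed, and consider the $q$ queries the procedure would make if every answer were $1/2$. For a query with distinct points, the number lying in $S^c$ is hypergeometric, with at most $n$ draws and success fraction at most $0.51$. Hoeffding's inequality for sampling without replacement bounds the probability of an informative answer by $e^{-2n(0.09)^2}\le e^{-n/62}$. Except with probability $qe^{-n/62}$, every answer is $1/2$, and the procedure's guess is then independent of $\beta$. ∎
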